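# The Worst-Case Price of Noise in Adaptive Group Testing with General Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive group testing when the infected set is drawn from an arbitrary known distribution and each test result is flipped independently with a known probability $\delta\in(0,1/2)$. Nikpey, Sarkar and Saeedi Bidokhti gave an upper bound on the expected number of tests for this problem. We determine how far it can be improved, in the worst case over all distributions with entropy at most $H$ and at most $\mu\ge1$ infections on average.

Let $C$ be the capacity of the noise channel, let $D=(1-2\delta)\ln\frac{1-\delta}{\delta}$, and let $\epsilon\le1/2$ be the allowed average error probability. The answer is governed by
$$F=\frac HC+\frac\mu D\ln\Big(1+\frac k\epsilon\Big),\qquad\text{where } k=\Theta\Big(\min\Big\{\mu,\ \frac{H}{\ln(2+\mu/H)}\Big\}\Big).$$
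Put $R=(\mu+\ln\frac1\epsilon)/(1-2\delta)^2$. We construct a distribution on which every algorithm needs $(1-\epsilon)F-O(R)$ tests in expectation. We also give an algorithm that uses at most $F+O(R)$ tests in expectation on every distribution. The implied constants are absolute. If all candidate sets have the same size $\mu$, both bounds hold with $\ln(1+k)$ in place of $\ln(1+k/\epsilon)$.

For fixed $\delta$ and $\epsilon$, it follows that the noiseless guarantee $O(H+\mu)$ survives noise when $H=O(\ln\mu)$ or $H=\Omega(\mu\ln\mu)$. It fails in the worst case when $\ln\mu\ll H\ll\mu\ln\mu$.

## 1 Introduction

Group testing identifies the infected members of a population by testing pools. A pool is positive when it contains at least one infection. Most of the theory assumes that infections are independent, or that all sets of a given size are equally likely. Neither assumption fits households, contact networks or devices that share infrastructure.

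Nikpey, Sarkar and Saeedi Bidokhti [NSS24] proposed a model that allows any correlation. The candidate infected sets are the edges of a hypergraph on $n$ nodes, and one edge $X$ is drawn from a known distribution. Without noise, they find $X$ with $O(H(X)+\mu)$ tests when the number of infections is concentrated around its mean $\mu$.

Their guarantee is weaker when results are flipped with probability $\delta$. Suppose that $\Pr(|X|>u)=O(1/n)$. Their Theorem 8.1 achieves error $O(1/\min\{n,g(n)\})$ with
$$\frac{H(X)}{\ln\frac1{1-c}-h(\delta)}+O\Big(\frac{u\ln(g(n)u)}{(1-2\delta)^2(1-2c)}\Big)+O\Big(\frac{\ln^2n}{(1-2\delta)^2}\Big)\tag{1}$$
tests in expectation. Here $h$ is the binary entropy, $g(n)\to\infty$, and $c<1/2$ is a parameter for which the first denominator is positive.

We ask which parts of (1) are necessary. The last term can be removed, and the first denominator can be raised to the capacity of the channel. A logarithmic cost per infection cannot be avoided. However, the quantity inside the logarithm is the number $k$ of healthy nodes that the available entropy can hide among the infected ones. This can be much smaller than the number of infections.

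Section 2 sets up the problem. Sections 3 and 4 present and analyze an algorithm, and Section 5 compares its guarantee with earlier ones. Section 6 proves the matching lower bounds. Section 7 lists open questions.

### 1.1 Related Work

**Noiseless tests.** Li et al. [LCH+14] obtained $O(H(X)+\mu)$ tests for independent nodes. Gonen, Langberg and Sprintson [GLS22] introduced group testing on an arbitrary hypergraph without a prior. For edges of size $d$, they proved a worst-case lower bound of $\Omega(\log|E|+d)$, which Vorobyev [Vor22] matched. The greedy construction of a balanced pool, which we reuse, appears in [GLS22] and [NSS24].

**Noisy tests with symmetric priors.** For a uniformly random set of $d=\Theta(n^a)$ nodes, $0<a<1$, Scarlett [Sca19] showed that $(1+o(1))\big(\frac dC\ln\frac nd+\frac dD\ln d\big)$ adaptive tests suffice. Teo and Scarlett [TS22] reached this bound through noisy binary search. Scarlett also proved a lower bound of $\Omega(d\ln d)$ when the number of infections may be $d$ or $d-1$. His proof counts the tests in which a given node is the only infection, and we use the same count. Hintze et al. [HKSZ24] found exact thresholds at constant prevalence. To our knowledge, (1) is the only earlier upper bound for noisy adaptive testing under an arbitrary prior.

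**Noisy queries and feedback coding.** Feige et al. [FRPU94] showed that deciding whether $n$ bits contain at least $k\le n/2$ ones takes $\Theta(n\ln\frac k\epsilon)$ noisy queries to single bits. The sharp constant $1/D$ is due to Wang et al. [WGZW24] and Gu, Li and Xu [GLX25]. One component of our hard distribution is a group testing analogue of that problem. Like [GLX25], we check individual nodes by an asymmetric sequential test in the sense of Wald [Wal47].

Splitting a posterior in half goes back to Horstein [Hor63]. Burnashev [Bur76] showed that sending a message with feedback consists of a search at rate $C$ and a confirmation at rate $D$. In our setting a balanced question need not be available, and there is in general no single test that confirms a candidate.

### 1.2 Contributions

All results concern a known prior, a known noise level, the expected number of tests, and average error at most $\epsilon\le1/2$. The quantities $F$, $R$ and $k$ are defined precisely in Section 2.

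- **Lower bound.** For all $H>0$ and $\mu\ge1$, we construct a distribution with entropy at most $H$ and mean size at most $\mu$ that requires $(1-\epsilon)F-10R$ tests (Theorem 6.4). Thus the two terms of $F$ add, with exactly the coefficients $1/C$ and $1/D$.

- **Matching upper bound.** Every such distribution can be handled with $F+105R$ tests (Theorem 4.5). The bound does not depend on $n$ and needs no concentration of $|X|$.

- **Regular hypergraphs.** When all edges have the same size, both bounds hold with $\ln(1+k/\epsilon)$ replaced by $\ln(1+k)$ (Theorems 4.6 and 6.5). Knowing the number of infections removes the cost of $\frac1D\ln\frac1\epsilon$ per infection. It does not remove the cost of $\frac1D\ln(1+k)$.

The lower bounds are worst-case statements, with no restriction on $n$. Particular distributions can be easier.

## 2 Problem Formulation

### 2.1 Noisy Generalized Group Testing

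Let $(V,E)$ be a finite hypergraph and let $p$ be a distribution on $E$. A *target edge* $X\sim p$ is drawn. Its nodes are infected and all other nodes are healthy. As in [NSS24], the hypergraph is *$d$-regular* if every edge has exactly $d$ nodes. Logarithms and entropies are in base $e$.

For $H>0$ and $\mu\ge1$, we call $p$ an *$(H,\mu)$-prior* if $H(X)\le H$ and $\mathbb E|X|\le\mu$.

**Testing.** A test is a set $T\subseteq V$. Its result is the indicator of $T\cap X\ne\emptyset$, flipped with probability $\delta\in(0,1/2)$ independently of everything else. Tests may be repeated.

**Recovery.** An algorithm knows $p$ and $\delta$ and may be randomized. It uses earlier results to choose each test and to decide when to stop. After $L$ tests it outputs a set $\hat X$.

**Objective.** We minimize $\mathbb E[L]$ subject to $\Pr(\hat X\ne X)\le\epsilon$, where $0<\epsilon\le1/2$.

### 2.2 Preliminaries

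The noise enters through
$$\theta=1-2\delta,\qquad \lambda=\ln\frac{1-\delta}\delta,\qquad C=\ln2-h(\delta),\qquad D=\theta\lambda .$$
Here $D$ is the Kullback–Leibler divergence, in either direction, between the laws $P_0=\mathrm{Ber}(\delta)$ and $P_1=\mathrm{Ber}(1-\delta)$.

**Lemma 2.1.** We have $\theta^2/2\le C\le\theta^2$, $\;D\ge2\theta^2$ and $\lambda/D\le1/\theta^2$. If a test meets $X$ with probability $r$, then the mutual information $I(r)$ between $X$ and its result satisfies
$$4r(1-r)\,C\le I(r)\le C.$$

*Proof.* Let $f(x)=\ln2-h(\frac{1+x}2)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}$. Then $C=f(\theta)$ lies between $\theta^2/2$ and $\theta^2f(1)=\theta^2\ln2$. Also $\lambda=\ln\frac{1+\theta}{1-\theta}\ge2\theta$ and $\lambda/D=1/\theta$. Finally,
$$I(r)=h(\delta+\theta r)-h(\delta)=C-f(\theta(2r-1)),$$
and the series gives $0\le f(\theta(2r-1))\le(2r-1)^2C$. ∎

We will often use the bounds
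$$x\ln(1/x)\le h(x)\le x\ln(e/x).\tag{2}$$

**Definition 2.2.** Let $\kappa\in(0,1/2]$ solve $h(\kappa)=\min\{H/\mu,\ln2\}$, and let $k=\kappa\mu$. Define
$$F=\frac HC+\frac\mu D\ln\Big(1+\frac k\epsilon\Big),\qquad F_{\rm reg}=\frac HC+\frac\mu D\ln(1+k),\qquad R=\frac{\mu+\ln(1/\epsilon)}{\theta^2}.$$

By (2), $k=\Theta(\min\{\mu,\,H/\ln(2+\mu/H)\})$. To interpret $k$, take $\mu$ nodes and make each one healthy independently with probability $\kappa$. When $H\le\mu\ln2$, this uses entropy $H$ and produces $k$ healthy nodes on average.

## 3 Noisy Adaptive Testing: An Algorithm

### 3.1 Challenges

A test gives $C$ nats only if it meets $X$ with probability exactly $1/2$. Such a test may not exist, because adding one node to a pool can move this probability well past $1/2$. Allowing a fixed imbalance loses a constant factor on the entropy term.

The second difficulty is confirmation. A union bound suggests reducing the error of each suspected node from a constant to $\epsilon/\mu$, which costs about $\frac1D\ln\frac\mu\epsilon$ tests per node. We can afford only about $\frac1D\ln(1+\frac k\epsilon)$. Under general correlation, we cannot tell in advance which nodes will need the extra tests.

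### 3.2 Overview and Ideas

The algorithm maintains the exact posterior and a growing set $S$ of accepted nodes. Its analysis rests on two observations.

- Suppose a pool overshoots $1/2$ because of a node with posterior infection probability $q_v$. The test then loses an $O(q_v^2)$ fraction of the capacity. It also changes $q_v$ with variance $\Omega(\theta^2q_v^2)$. These variances sum to at most $\mu$ in expectation, so the total loss is additive.

- Suppose a node is healthy with probability $\pi$ when its confirmation starts. The confirmation then reveals about $h(\pi)$ nats. About $\mu$ nodes are confirmed and only $H$ nats are available. Hence a typical confirmation starts from $\pi=O(\kappa)$.

### 3.3 The Proposed Algorithm

Write $q$ for the current posterior law of $X$. Let $q_v$ be the posterior probability that $v\in X$, and let $r(T)$ be the posterior probability that $T\cap X\neq\emptyset$. The posterior is updated by Bayes' rule after every test.

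> **Algorithm 1.** *Input:* $p$, $\delta$, and thresholds $\eta,\gamma\in(0,1/4]$.
>
> Start with $S=\emptyset$. In each *round*, put $w=r(V\setminus S)$ and perform the first step that applies.
>
> 1. **Confirm.** If some $v\notin S$ has $q_v\ge1/4$, choose one. Test $\{v\}$ repeatedly for as long as $1/8<q_v<1-\eta$. If then $q_v\ge1-\eta$, *accept* $v$ by adding it to $S$.
> 2. **Split.** If $w>1/2$, list $V\setminus S$ in any order. Test the shortest prefix $T$ with $r(T)\ge1/2$.
> 3. **Close.** If $w>\gamma$, test $V\setminus S$.
> 4. **Stop.** Output $S$.

A node that is not accepted in Step 1 may be chosen again later. An accepted node is never removed.

## 4 Analysis

Both upper bounds follow from one lemma.

**Lemma 4.1.** On any $(H,\mu)$-prior, Algorithm 1 stops almost surely. Its output satisfies
$$\Pr(X\not\subseteq S)\le\gamma,\qquad \mathbb E|S\setminus X|\le\tfrac43\eta\mu,$$
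and its number of tests satisfies
$$\mathbb E[L]\le\frac HC+\frac\mu D\ln\Big(1+\frac\kappa\eta\Big)+\frac1D\ln\frac1\gamma+\frac{100\mu}{\theta^2}.$$

We first bound the number of split and close rounds. We then bound the number of confirm rounds, and finally their length.

For a quantity $\Phi$ determined by the history, let $\Delta\Phi$ denote its expected increase during a round, given the history before that round. Let $J=-\Delta H(q)$. This is the mutual information between $X$ and the results of the round, given the earlier history. Therefore $J\ge0$, and telescoping gives
$$\mathbb E\sum_{\rm rounds}J\le H.\tag{3}$$
All sums over rounds are first taken over the first $t$ rounds, after which $t\to\infty$. Thus the argument does not presuppose termination.

### Split and close rounds

**Lemma 4.2.** The expected total number of split and close rounds is at most
$$\frac HC+\frac{16\mu}{\theta^2}+\frac{\ln(1/\gamma)+\lambda+1}D .$$

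*Proof.* We use two potentials. The first is $Q=\sum_{v\in V}q_v^2$. Each $q_v$ is a martingale, so $\Delta(q_v^2)\ge0$ in every round. Moreover $0\le\mathbb EQ\le\mathbb E\sum_vq_v\le\mu$ at all times.

For the second, put $w_0=\gamma e^{-\lambda}$ and
$$G(w)=\begin{cases}\ln(1/w),&w\ge w_0,\\ \ln(1/w_0)+1-w/w_0,&w<w_0.\end{cases}$$
On $[0,1]$ this function is convex and nonincreasing, with values between $0$ and $\ln(1/\gamma)+\lambda+1$. The quantity $w$ is the posterior probability of $X\not\subseteq S$. Since $S$ only grows, $w$ is a supermartingale. By Jensen's inequality, $\Delta G\ge0$ in every round.

By (3) and telescoping, it suffices to show that each split or close round satisfies
$$\frac JC+\frac{16\,\Delta Q}{\theta^2}+\frac{\Delta G}D\ge1.\tag{4}$$

*Split rounds.* Let $v$ be the last node of $T$, and let $r=r(T)$. Step 1 did not apply, so $q_v<1/4$. Minimality of $T$ gives $\frac12\le r<\frac12+q_v<\frac34$. By Lemma 2.1,
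$$J/C\ge1-(2r-1)^2\ge1-4q_v^2.$$
Let $Y$ be the result of the test. Since $v\in T$,
$$\operatorname{Cov}(\mathbf 1_{v\in X},Y)=q_v(1-\delta)-q_v(\delta+\theta r)=\theta q_v(1-r)\ge\theta q_v/4.$$
As $Y$ is binary, the updated value of $q_v$ has variance $\operatorname{Cov}(\mathbf 1_{v\in X},Y)^2/\operatorname{Var}(Y)\ge\theta^2q_v^2/4$. Hence $16\Delta Q/\theta^2\ge4q_v^2$, and (4) follows.

*Close rounds.* Here $\gamma<w\le1/2$, and the result $Y$ has law $P=wP_1+(1-w)P_0$. The updated value of $w$ is $wP_1(Y)/P(Y)\ge we^{-\lambda}\ge w_0$. So both values of $w$ lie in the logarithmic part of $G$, and $\Delta G=\mathrm{KL}(P\|P_1)$.

Expanding $\ln\frac{P_i}{P_1}=\ln\frac{P_i}{P}+\ln\frac P{P_1}$ gives
$$(1-w)D=(1-w)\,\mathrm{KL}(P_0\|P_1)+w\,\mathrm{KL}(P_1\|P_1)=J+\mathrm{KL}(P\|P_1).$$
Lemma 2.1 gives $D\ge2C$ and $J\ge4w(1-w)C$. Therefore
$$\frac JC+\frac{\Delta G}D=1-w+J\Big(\frac1C-\frac1D\Big)\ge(1-w)(1+2w)\ge1.\qquad∎$$

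### Confirm rounds

For a confirm round on $v$, let $\pi=1-q_v\le3/4$ at its start. Let $\alpha$ be the conditional probability that the round accepts $v$. A round that does not accept ends with $q_v\le1/8$. The martingale property gives $\frac14\le\alpha+\frac18(1-\alpha)$ and $\pi\ge\frac78(1-\alpha)$, that is,
$$\alpha\ge\tfrac17,\qquad 1-\alpha\le\tfrac87\pi.\tag{5}$$

**Lemma 4.3.** At all times, $\mathbb E|S|\le\mu+\frac43\eta\mu$ and $\mathbb E|S\setminus X|\le\frac43\eta\mu$. The expected number of confirm rounds is at most $10\mu$.

*Proof.* When a node is accepted, its conditional probability of being healthy is at most $\eta$. Summing over rounds and nodes gives $\mathbb E|S\setminus X|\le\eta\,\mathbb E|S|$. Also $\mathbb E|S|\le\mu+\mathbb E|S\setminus X|$. Hence $\mathbb E|S|\le\mu/(1-\eta)\le\frac43\mu$, and the first two claims follow. By (5), the expected number of confirm rounds is at most $7\,\mathbb E|S|\le10\mu$. ∎

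The next lemma charges long confirmations to the information they reveal.

**Lemma 4.4.** Given the earlier history, the number $\tau$ of tests in a confirm round satisfies
$$D\,\mathbb E[\tau]\le\alpha\ln\Big(1+\frac\kappa\eta\Big)+\frac{9\mu}HJ+\lambda+13.$$

*Proof.* If $\pi\le\eta$, then $\tau=0$. Assume that $\pi>\eta$.

*The length of the round.* Let $\ell=\ln\frac{q_v}{1-q_v}$. Put $\sigma=1$ if $v\in X$ and $\sigma=-1$ otherwise. Given $\sigma$, the process $\sigma\ell$ has independent steps $\pm\lambda$ with mean $D$. The time $\tau$ is its exit time from a bounded interval and so has finite mean. The posterior mean of $\sigma$ is $2q_v-1$. Wald's identity therefore gives
$$D\,\mathbb E[\tau]=\mathbb E\,\varphi(q_v^{\rm end})-\varphi(1-\pi),\qquad\text{where }\varphi(x)=(2x-1)\ln\frac x{1-x}.$$

The last step overshoots its threshold by at most $\lambda$. Thus $\varphi(q_v^{\rm end})$ is at most $\ln(1/\eta)+\lambda$ on acceptance, and at most $\ln7+\lambda$ otherwise. Since $x\ln(1/x)\le1/e$,
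$$\varphi(1-\pi)\ge\ln\frac1\pi-2\pi\ln\frac1\pi-(1-\pi)\ln\frac1{1-\pi}\ge\ln\frac1\pi-2\ge\alpha\ln\frac1\pi-2.$$
Hence $D\,\mathbb E[\tau]\le\alpha\ln(\pi/\eta)+\lambda+4$. Put $\kappa'=\max\{\kappa,\eta\}\le1/2$ and $s=\max\{0,\ln(\pi/\kappa')\}$. Then
$$D\,\mathbb E[\tau]\le\alpha\ln(1+\kappa/\eta)+s+\lambda+4.$$

It remains to show that $s\le9\mu J/H+9$. This is clear if $s=0$. It is also clear if $\kappa=1/2$, since then $s\le\ln\frac32$. So assume that $s>0$ and $h(\kappa)=H/\mu$.

*The information gained.* The round reveals at least as much about $X$ as about the event $v\in X$. By (5) and $h(1/8)<0.38$,
$$J\ge h(\pi)-h(\eta)-(1-\alpha)h(1/8)\ge h(\pi)-h(\eta)-0.44\,\pi.$$
Concavity gives $h(\pi)\ge\frac43h(\frac34)\,\pi\ge0.74\,\pi$. It follows that
$$h(\pi)\le3\big(J+h(\eta)\big).\tag{6}$$
The same estimate and (2) give $\pi\ln(e/\pi)\le3h(\pi)$. As $\kappa'=\pi e^{-s}$, another use of (2) yields
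$$h(\kappa')\le\pi e^{-s}\big(\ln(e/\pi)+s\big)\le3(1+s)e^{-s}h(\pi).$$
We have $s(1+s)\le e^s$ for $s\ge0$. So by (6),
$$s\,h(\kappa')\le3h(\pi)\le9\big(J+h(\eta)\big).$$
Finally, $h(\kappa')\ge\max\{H/\mu,\,h(\eta)\}$, which gives $s\le9\mu J/H+9$. ∎

*Proof of Lemma 4.1.* Sum Lemma 4.4 over the confirm rounds. The expected sum of the values $\alpha$ is $\mathbb E|S|$. By (3) and Lemma 4.3, the number $L_1$ of tests in these rounds satisfies
$$D\,\mathbb E[L_1]\le\big(\mu+\tfrac43\eta\mu\big)\ln\Big(1+\frac\kappa\eta\Big)+9\mu+10\mu(\lambda+13).$$
Since $\eta\ln(1+\kappa/\eta)\le\kappa\le1/2$, the right side is at most $\mu\ln(1+\kappa/\eta)+140\mu+10\lambda\mu$. By Lemma 2.1,
$$\mathbb E[L_1]\le\frac\mu D\ln\Big(1+\frac\kappa\eta\Big)+\frac{80\mu}{\theta^2}.$$
Adding Lemma 4.2 and using $(\lambda+1)/D\le2/\theta^2$ gives the bound on $\mathbb E[L]$.

The expected number of rounds is finite by Lemmas 4.2 and 4.3, so the algorithm stops almost surely. At that time $w\le\gamma$, so $\Pr(X\not\subseteq S)\le\gamma$. The bound on $\mathbb E|S\setminus X|$ is in Lemma 4.3. ∎

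### The upper bounds

**Theorem 4.5.** For every $(H,\mu)$-prior there is an algorithm with error at most $\epsilon$ and $\mathbb E[L]\le F+105R$.

*Proof.* Run Algorithm 1 with $\gamma=\epsilon/2$ and $\eta=\epsilon/(3\mu)$. The error is at most $\gamma+\frac43\eta\mu\le\epsilon$. Since $\kappa/\eta=3k/\epsilon$, Lemma 4.1 gives
$$\mathbb E[L]\le F+\frac{\mu\ln3+\ln(2/\epsilon)}D+\frac{100\mu}{\theta^2}\le F+105R.\qquad∎$$

In a regular hypergraph, a set that contains $X$ and a wrongly accepted node is visibly too large. We can therefore accept nodes on weaker evidence and repair mistakes afterwards.

**Theorem 4.6.** Let $\mu=d$ be a positive integer. For every prior of entropy at most $H$ on a $d$-regular hypergraph, there is an algorithm with error at most $\epsilon$ and $\mathbb E[L]\le F_{\rm reg}+105R$.

*Proof.* Run Algorithm 1 with $\gamma=\epsilon/2$ and $\eta=1/(4d)$. By Lemma 4.1, its output has $\mathbb E|S\setminus X|\le1/3$, and its expected cost is at most
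$$F_{\rm reg}+\frac{d\ln4+\ln(2/\epsilon)}D+\frac{100d}{\theta^2}.\tag{7}$$

Put $b=\ln(4d/\epsilon)$. While $|S|>d$, perform the following *trial*. Choose $v\in S$ uniformly, and test $\{v\}$ repeatedly. Let $Z$ be $\lambda$ times the number of negative results in this trial minus $\lambda$ times the number of positive ones. End the trial when $Z\le-1$ or $Z\ge b$. In the second case, delete $v$ from $S$. Once $|S|\le d$, output $S$.

Condition on $X$ and on the past. Optional stopping and Wald's identity give the following.

- If $v$ is infected, then $e^Z$ is a martingale and $Z$ has drift $-D$. So $v$ is deleted with probability at most $e^{-b}$. The expected length of the trial is at most $(1+\lambda)/D$.
- If $v$ is healthy, then $e^{-Z}$ is a martingale and $Z$ has drift $D$. So $v$ is deleted with probability at least $1-1/e>1/2$. The expected length is at most $(b+\lambda)/D$ times the deletion probability.

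While $|S|>d$, at least a $1/(d+1)$ fraction of $S$ is healthy. Each trial therefore deletes a node with probability at least $1/(4d)$. The number of deletions is at most the initial value of $|S\setminus X|$, whose mean is at most $1/3$. Hence the expected number of trials is at most $2d$, and their expected cost is at most
$$\frac{2d(1+\lambda)}D+\frac{b+\lambda}{3D}.$$
By Lemma 2.1, this and (7) sum to at most $F_{\rm reg}+105R$.

The output equals $X$ if initially $X\subseteq S$ and no infected node is deleted. So the error is at most $\epsilon/2+2de^{-b}=\epsilon$. ∎

## 5 Comparison with Prior Results

**General correlation.** The hypothesis of (1) implies $\mathbb E|X|\le u+O(1)$, so Theorem 4.5 applies with $\mu=u+O(1)$. In (1), the coefficient of the entropy approaches $1/C$ only as $c\to1/2$, where the second term diverges. Theorem 4.5 attains $1/C$ without this trade-off. It also replaces $u$ by $k$ inside the logarithm and has no $\ln^2n$ term.

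For instance, take all $(n-1)$-subsets of $n$ nodes with the uniform prior [NSS24, Example 6.1]. Here $H=\ln n$ and $k=O(1)$. Theorem 4.6 uses $O(n/\theta^2)$ tests even for $\epsilon=e^{-n}$, whereas (1) is of order at least $n\ln n/\theta^2$. This example needs $\Omega(n)$ tests even without noise.

**Classical group testing.** For a uniformly random $d$-subset of $n$ nodes, Theorem 4.6 gives
$$\frac1C\ln\binom nd+\frac dD\ln d+O\Big(\frac{d+\ln(1/\epsilon)}{\theta^2}\Big)$$
tests in expectation. This recovers the leading terms quoted in Section 1.1 from [Sca19, TS22]. We do not claim that they are optimal for this particular prior.

## 6 Lower Bounds and Optimality

We may assume throughout that $\mathbb E[L]<\infty$. We prove lower bounds on two disjoint classes of tests, and then construct priors on which both are large.

### 6.1 Tests That Confirm and Tests That Search

An algorithm can be run with any infected set $x\subseteq V$, whether or not $x$ is an edge. Write $\mathbb P_x$ for the resulting law. The event $\{\hat X=y\}$ means that the algorithm stops and outputs $y$.

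Fix $U\subseteq V$. Let $N_U$ be the number of tests $T$ for which $T\cap X$ is a single node and that node lies in $U$. Define
$$W=\mathbb E\big[\,|X\cap U|\,\mathbf 1_{\hat X=X}\big],\qquad B=\sum_{x\in E}p(x)\sum_{v\in x\cap U}\mathbb P_{x\setminus\{v\}}(\hat X=x).$$

**Lemma 6.1.** For every prior and every algorithm,
$$D\,\mathbb E[N_U]\ge W\ln\frac WB-\mathbb E|X\cap U|.$$

*Proof.* The first step is a standard change of measure; compare [KCG16, Sca19]. Fix $x\in E$ and $v\in x\cap U$. Let $N_{x,v}$ count the tests with $T\cap x=\{v\}$. These are exactly the tests whose noiseless results under $x$ and $x\setminus\{v\}$ differ.

Consider the random seed together with the first $t$ results, padding with empty tests after the algorithm stops. By the chain rule, the divergence of its law under $\mathbb P_x$ from its law under $\mathbb P_{x\setminus\{v\}}$ is at most $D\,\mathbb E_x[N_{x,v}]$. Apply data processing to the event that the algorithm has output $x$ by time $t$, and let $t\to\infty$. With $a=\mathbb P_x(\hat X=x)$ and $\beta=\mathbb P_{x\setminus\{v\}}(\hat X=x)$, we obtain
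$$D\,\mathbb E_x[N_{x,v}]\ge a\ln\frac a\beta+(1-a)\ln(1-a)\ge a\ln\frac a\beta-1.$$
Multiply by $p(x)$ and sum over $x$ and $v$. The terms $p(x)a$ sum to $W$, and the terms $p(x)\beta$ sum to $B$. The log-sum inequality finishes the proof. ∎

The lemma does not require the algorithm to be correct, or even to stop, on $x\setminus\{v\}$. It therefore applies to regular hypergraphs, where these sets are not edges.

**Corollary 6.2.** Let $p$ be uniform on a $d$-regular hypergraph, and let $\partial E$ be the family of $(d-1)$-sets contained in an edge. Every algorithm with error at most $\epsilon$ satisfies
$$\mathbb E[L]\ge(1-\epsilon)\frac dD\ln\frac{d|E|}{|\partial E|}-\frac{2d}D.$$

*Proof.* Take $U=V$. For each $y\in\partial E$, the events $\{\hat X=y\cup\{v\}\}$ with $v\notin y$ are disjoint. Hence $B\le|\partial E|/|E|$. Also $W=ad$, where $a\ge1-\epsilon$ is the success probability. Apply Lemma 6.1, using $a\ln a\ge-1$ and $d|E|\ge|\partial E|$. ∎

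Both of our hard priors have the following form. Let $A$ be a random subset of a set $U$, with
$$H(A)\le\mu h(\kappa)=\min\{H,\mu\ln2\}.\tag{8}$$
Take $M=\lfloor e^{H-H(A)}\rfloor\ge1$ further nodes. Let $z$ be uniform among them and independent of $A$. Put
$$X=A\cup\{z\}.\tag{9}$$
Then $H(X)\le H$. Let $N_0$ be the number of tests disjoint from $A$. Every test counted by $N_U$ meets $A$, so
$$L\ge N_0+N_U.\tag{10}$$

**Lemma 6.3.** On the prior (9), every algorithm with error at most $\epsilon$ satisfies
$$\mathbb E[N_0]\ge(1-\epsilon)\frac HC-\frac{6\mu}{\theta^2}.$$

*Proof.* Let $\omega$ be the random seed and let $Y_1,Y_2,\dots$ be the results, padded as before. Given $A$, $\omega$ and the earlier results, the $i$th test is determined. If it meets $A$, or if $i>L$, its result is independent of $z$. Otherwise it carries at most $C$ nats about $z$. The chain rule gives
$$I(z;Y_1,\dots,Y_t\mid A,\omega)\le C\,\mathbb E[N_0].$$
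By Fano's inequality, the left side is at least $(1-\epsilon-\Pr(L>t))\ln M-\ln2$. By (8), $\ln M\ge H-(\mu+1)\ln2$. Letting $t\to\infty$ gives $C\,\mathbb E[N_0]\ge(1-\epsilon)H-3\mu$. Now use $C\ge\theta^2/2$. ∎

In both constructions, roughly a fraction $\rho=\kappa/16\le1/32$ of $U$ is healthy. By (2) and $\ln(16e)\le6\ln2\le6\ln(1/\kappa)$,
$$h(\rho)\le\frac\kappa{16}\Big(\ln(16e)+\ln\frac1\kappa\Big)\le\frac7{16}\,\kappa\ln\frac1\kappa\le\frac{h(\kappa)}2.\tag{11}$$

### 6.2 When the Number of Infections Is Unknown

**Theorem 6.4.** For every $H>0$ and $\mu\ge1$ there is an $(H,\mu)$-prior, with all edges of size at most $\frac{32}{31}\mu$, that has the following property. For all $\delta\in(0,1/2)$ and $\epsilon\in(0,1/2]$, every algorithm with error at most $\epsilon$ satisfies
$$\mathbb E[L]\ge(1-\epsilon)F-10R.$$

*Proof.* Write $\Lambda=\ln(1+k/\epsilon)$. Since $k\le\mu/2$, we have $\Lambda\le\mu/2+\ln(1/\epsilon)$.

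If $\mu<4$, take $U=\emptyset$. Then $\mu\Lambda/D\le2R$, and Lemma 6.3 suffices.

Now let $\mu\ge4$. Let $U$ have $m=\lfloor(\mu-1)/(1-\rho)\rfloor$ nodes. Put each of them in $A$ independently with probability $1-\rho$. Then
$$\mu-2\le\mathbb E|A|\le\mu-1,\qquad \frac\mu2\le m\le\frac{32}{31}(\mu-1).$$
By (11), $H(A)=mh(\rho)\le\mu h(\kappa)$. So (9) is an $(H,\mu)$-prior with the stated edge sizes.

*Bounding $B$.* If $x$ is an edge and $v\in x\cap U$, then $y=x\setminus\{v\}$ is also an edge, and $p(x)\le p(y)/\rho$. For fixed $y$, the outputs $y\cup\{v\}$ are distinct and all wrong. Hence
$$B\le\frac1\rho\sum_yp(y)\sum_{v\in U\setminus y}\mathbb P_y(\hat X=y\cup\{v\})\le\frac\epsilon\rho .$$

*Bounding $W$.* Since $|A|\le m$, we have $W\ge m(1-\rho-\epsilon)\ge m/3$. Therefore
$$\frac WB\ge\frac{m\rho}{3\epsilon}\ge\frac k{96\epsilon}.\tag{12}$$
We also need a sharper estimate. The variance of $|A|$ is at most $m\rho\le k$. By the Cauchy–Schwarz inequality, $\mathbb E[\,|A|\mathbf 1_{\hat X\ne X}]\le\epsilon\,\mathbb E|A|+\sqrt{\epsilon k}$. Thus
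$$W\ge(1-\epsilon)\mu-2-\sqrt{\epsilon k}.\tag{13}$$

*Combining the bounds.* Lemma 6.1, inequality (12) and $N_U\ge0$ give
$$D\,\mathbb E[N_U]\ge W\max\Big\{0,\ln\frac k{96\epsilon}\Big\}-\mu\ge W(\Lambda-\ln97)-\mu\ge W\Lambda-6\mu,$$
where the last step uses $W\le\mu$. Since $\ln(1+x)\le\sqrt x$, we have $\sqrt{\epsilon k}\,\Lambda\le k\le\mu/2$. Substituting (13) yields
$$D\,\mathbb E[N_U]\ge(1-\epsilon)\mu\Lambda-2\ln\frac1\epsilon-8\mu.$$
As $D\ge2\theta^2$, this gives $\mathbb E[N_U]\ge(1-\epsilon)\mu\Lambda/D-4R$. Add Lemma 6.3 and use (10). ∎

### 6.3 When the Number of Infections Is Known

In a regular hypergraph, a proposed edge can be checked by testing its complement, as observed in [NSS24]. Under noise, $O(\ln(1/\epsilon)/\theta^2)$ repetitions suffice for this check. The next theorem shows that finding the edge can still cost $\frac1D\ln(1+k)$ tests per infection.

**Theorem 6.5.** For every $H>0$ and every positive integer $\mu=d$, there is a $d$-regular hypergraph with at most $e^H$ edges that has the following property. Under the uniform prior, for all $\delta\in(0,1/2)$ and $\epsilon\in(0,1/2]$, every algorithm with error at most $\epsilon$ satisfies
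$$\mathbb E[L]\ge(1-\epsilon)F_{\rm reg}-\frac{9d}{\theta^2}.$$

*Proof.* For $d=1$, take $U=\emptyset$. Lemma 6.3 suffices because $\ln(1+k)/D\le1/\theta^2$.

For $d\ge2$, let $j=\lfloor\rho(d-1)\rfloor$ and let $U$ have $m=d-1+j$ nodes. Let $A$ be a uniformly random $(d-1)$-subset of $U$. By (11),
$$H(A)=\ln\binom mj\le m\,h(j/m)\le2d\,h(\rho)\le d\,h(\kappa).$$
So (8) holds, and (9) is uniform on a $d$-regular hypergraph with $M\binom m{d-1}\le e^H$ edges.

There are $M\binom m{d-2}$ sets $y=x\setminus\{v\}$ with $x\in E$ and $v\in x\cap U$. For each of them, the events $\{\hat X=y\cup\{v\}\}$ are disjoint. Hence
$$B\le\binom m{d-2}\Big/\binom m{d-1}=\frac{d-1}{j+1}.$$
Also $(1-\epsilon)(d-1)\le W\le d-1$ and $j+1\ge\max\{1,k/32\}$. It follows that
$$\frac WB\ge\frac{j+1}2\ge\frac{1+k}{66}.$$
By Lemma 6.1 and $\ln(1+k)\le d/2$,
$$D\,\mathbb E[N_U]\ge W\ln(1+k)-(1+\ln66)\,d\ge(1-\epsilon)\,d\ln(1+k)-6d.$$
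Divide by $D\ge2\theta^2$, add Lemma 6.3, and use (10). ∎

### 6.4 Regimes of Optimality

Call the supremum of the optimal $\mathbb E[L]$ over a class of priors its *worst-case cost*. By Theorems 4.5 and 6.4, the worst-case cost of $(H,\mu)$-priors lies between
$$(1-\epsilon)F-10R\qquad\text{and}\qquad F+105R.$$
It equals $F+O(R)$ whenever $\epsilon F=O(R)$. For fixed $\delta$ and $H\ge1$, it equals $(1+o(1))F$ whenever $\mu\to\infty$, $\epsilon\to0$ and $k/\epsilon\to\infty$.

**Corollary 6.6.** Fix $\delta$ and $\epsilon$, and let $\mu\to\infty$. The ratio of the worst-case cost to $H+\mu$ stays bounded if $H=O(\ln\mu)$ or $H=\Omega(\mu\ln\mu)$. It tends to infinity if $H/\ln\mu\to\infty$ and $H=o(\mu\ln\mu)$. Both statements also hold for regular hypergraphs.

*Proof.* By the four theorems, it suffices to examine $\mu\ln(1+k)/(H+\mu)$. If $H=O(\ln\mu)$, then $k=O(1)$. If $H=\Omega(\mu\ln\mu)$, then $\mu\ln(1+k)=O(H)$. In the remaining case $k\to\infty$. There the expression is at least $\frac12\ln(1+k)$ when $H\le\mu$, and it is $\Omega(\mu\ln\mu/H)$ when $H>\mu$. ∎

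For $d$-regular hypergraphs, Theorems 4.6 and 6.5 give the following values. Here $\delta$ and $a$ are fixed, $d\to\infty$, and $\epsilon\to0$ with $\ln(1/\epsilon)=O(d)$.

| Entropy bound $H$ | Worst-case cost |
|---|---|
| $O(\ln d)$ | $O(d)$ |
| $(\ln d)^{1+a}$, with $a>0$ | $(a/D+o(1))\,d\ln\ln d$ |
| $d^{a}$, with $0<a\le1$ | $(a/D+o(1))\,d\ln d$ |
| $a\,d\ln d$, with $a>0$ | $(a/C+1/D+o(1))\,d\ln d$ |

## 7 Conclusion and Future Work

We determined the worst-case cost of noisy adaptive group testing in terms of the entropy and the mean number of infections, up to a factor $1-\epsilon$ and an additive $O(R)$. Each nat of entropy costs $1/C$ tests. Each infection costs a further $\frac1D\ln(1+k/\epsilon)$ tests, or $\frac1D\ln(1+k)$ when the number of infections is known.

The optimal cost of an individual prior remains open. Lemma 6.1 applies to every prior, but it only compares sets that differ in one node. It loses its force when, for example, every node has a twin that is always in the same state. It would also be useful to know the corresponding formula when the noise depends on the pool, and in the semi-non-adaptive model of [NSS24].
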